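# ON THE APPROXIMATION THRESHOLD OF CONSTRAINED TOTAL LEAST SQUARES AND NORM MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the optimal exponent of multiplicative approximation for total least squares over a box (BTLS) and over an $\ell_1$-ball (total LASSO). For every fixed $\varepsilon>0$, both problems are NP-hard to approximate within $n^{1/2-\varepsilon}$, where $n$ is the number of variables. Conversely, the semidefinite relaxation with all pairwise products of the linear constraints has ratio $O(\sqrt{n\log n})$. The same arguments apply to the maximum Euclidean norm and the diameter of a polytope in $\mathbb R^d$ given by $m$ inequalities. These can be approximated within $O((d\log m)^{1/4})$, whereas the ratio $d^{1/4-\varepsilon}$ is NP-hard even for $m=O(d)$. The reduction from 3SAT is deterministic and does not use the PCP theorem.

## 1. Introduction

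We consider two constrained versions of the total least squares problem [12]:

$$\text{(BTLS)}\qquad \min\ f(x)=\frac{\|Ax-b\|^2}{\|x\|^2+1}\quad\text{s.t.}\quad l\le x\le u,$$

$$\text{(TLASSO)}\qquad \min\ f(x)\quad\text{s.t.}\quad \|x\|_1\le k.$$

Here $x\in\mathbb R^n$, all data are rational, $l_i<u_i$ for every $i$, and $k>0$.

Beck and Teboulle [2] gave a semidefinite programming (SDP) relaxation that covers (BTLS). Xu, Xia and Han [21] proved that (BTLS) is NP-hard. For the box $[-1,1]^n$ they obtained the multiplicative ratio $n+1$, and $(n+1)/2$ under an additional assumption. They asked whether a strengthened SDP yields a better approximation, and proposed (TLASSO) for further study. Branch-and-bound and local methods for $\ell_1$-regularized total least squares appear in [22].

Once the residual $\|Ax-b\|$ is under control, the remaining task is to make $\|x\|$ large. This leads to a basic problem of global optimization:

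$$\text{(NM)}\qquad \max\ \|x\|\quad\text{s.t.}\quad x\in P,$$

where $P\subset\mathbb R^d$ is a nonempty polytope given by $m$ rational inequalities. Problem (NM) is NP-hard [6]. If $P$ is symmetric about the origin, SDP gives the ratio $O(\sqrt{\log m})$ [16]. For convex bodies given by an oracle, the optimal ratio has order $\sqrt{d/\log d}$ [8], but that lower bound does not apply to an explicit list of inequalities.

To our knowledge, the published hardness factors for explicit polytopes are subpolynomial; see [7, 20] for norms and radii, and [4] for general quadratic programming. These results rely on probabilistically checkable proofs (PCPs). For a polynomial factor, that route calls for a constant number of queries with polynomially small error, which is the sliding scale conjecture [3, 9].

In this paper we obtain polynomial factors by a direct reduction, with the optimal exponents. The results are listed below. Here $\varepsilon>0$ is any fixed number, and an algorithm has ratio $\gamma$ if it returns an interval $[a,\gamma a]$ containing the optimal value. The hardness results therefore also apply to algorithms that return feasible points.

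| Problem | NP-hard ratio | Polynomial-time ratio |
|---|---|---|
| (BTLS) | $n^{1/2-\varepsilon}$ | $O(\sqrt{n\log n})$ |
| (TLASSO), in terms of $n$ | $n^{1/2-\varepsilon}$ | $O(\sqrt{n\log n})$ |
| (TLASSO), in terms of $k\ge1$ | $k^{1-\varepsilon}$ | $k+1$ |
| (NM) and the diameter of $P$ | $d^{1/4-\varepsilon}$ | $O((d\log m)^{1/4})$ |

The first lower bound holds already for the box $[0,1]^n$, and also for zero-centered boxes. For the particular box $[-1,1]^n$ we prove the lower bound $n^{1/3-\varepsilon}$.

The hard polytope consists of locally consistent distributions, in the manner of Sherali and Adams [19], on short hash values of a truth assignment. Its squared norm measures a collision probability; a similar quantity is used in [10]. We follow a disagreement between two assignments through random polynomial evaluations, as in the sum-check protocol [15] and in refereed games [11]. The main ingredient is a recursion in which an unlucky evaluation only delays the detection of the disagreement, an idea reminiscent of interactive coding [18]. The error probability is then close to the inverse of the number of seeds, while each step of the argument involves only logarithmically many symbols. A different PCP-free reduction, for sparse vector problems, is given in [5].

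Section 2 proves the collision bound, and Section 3 derives the hardness results from it. Section 4 gives the approximation algorithms. Section 5 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, the all-one vector is $e$, and $v(\cdot)$ is the optimal value of a problem. For a matrix $W$, we write $W\succeq0$ if it is positive semidefinite and $W\ge0$ if it is entrywise nonnegative. The dual of a vector space $U$ is $U^*$.

## 2. A collision bound

Let $\Phi$ be a 3CNF formula with at least one clause and no repeated clauses. After adding unused variables, it has $N=2^L\ge8$ variables and at most $N^5$ clauses. Fix an integer $r\ge5$ and put
$$h=2^{r+2},\qquad q=2^{r^2}.$$
Let $\mathbb F$ be the field with $q$ elements. Let $V$ be the $\mathbb F$-space of linear forms in the variables $\xi_0,\dots,\xi_{N-1}$ of $\Phi$. A variable is read as false if its value is zero, and as true otherwise.

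For a subspace $U\subseteq V$, an element of $U^*$ assigns values to the forms in $U$. A *local distribution* on a family $\mathcal U$ of subspaces consists of probability distributions $\mu_U$ on $U^*$, for $U\in\mathcal U$, such that any two of them induce the same distribution on $(U\cap U')^*$.

Call a subspace $Z$ *covered* if it is contained in a member of $\mathcal U$. It then has a well-defined marginal $\mu_Z$, whose collision probability is
$$c(Z)=\sum_{\alpha\in Z^*}\mu_Z(\alpha)^2.$$
The local distribution *satisfies* $\Phi$ if, for every clause, the span of its variables is covered and the clause holds with probability one.

For a covered $Z$, let $\Delta$ be the difference of two independent samples from $\mu_Z$. Thus $c(Z)=\Pr[\Delta|_Z=0]$. By consistency, the probability of an event concerning given forms is the same in every covered subspace that contains them. No joint distribution on all of $V^*$ is assumed, so each probability below is evaluated in a covered subspace.

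We now define the hash. Given a seed $\beta=(\beta_1,\dots,\beta_L)\in\mathbb F^L$, start with $\ell^0_p=\xi_p$ for $0\le p<N$ and $\ell^0_p=0$ for $p\ge N$. For $t=1,\dots,L$ and $i\ge0$, put
$$\ell^t_{2i}=\sum_{j=0}^{h-1}\beta_t^{\,j}\,\ell^{t-1}_{hi+j},\qquad \ell^t_{2i+1}=\ell^{t-1}_i.\tag{1}$$
Each step hashes the consecutive blocks of length $h$ and interleaves the results with the old sequence. The *output forms* are $\ell^1_0,\dots,\ell^L_0$. Denote their span by $H(\beta)$.

For a starting position $a\in\{0,\dots,N-1\}$ and a pattern $\sigma\in\{0,1\}^L$, define $p_0=a$ and
$$i_t=\lfloor p_{t-1}/h\rfloor,\qquad p_t=\begin{cases}2i_t,&\sigma_t=1,\\ 2p_{t-1}+1,&\sigma_t=0.\end{cases}\tag{2}$$
Put
$$\varphi_t=\ell^t_{2i_t},\qquad B_t=\operatorname{span}\{\ell^{t-1}_{hi_t+j}:0\le j<h\}.$$
Then $\varphi_t\in B_t$. For fixed $a$, the forms spanning $B_t$ depend only on the first $t-1$ entries of $\beta$ and $\sigma$. The form $\varphi_t$ depends in addition on $\beta_t$, but not on $\sigma_t$.

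Let $\mathcal A$ consist of the subspaces
$$H(\beta)+\operatorname{span}\{\xi_a\}+B_1+\dots+B_L+\operatorname{span}\{\text{variables of }C\},$$
over all $\beta,a,\sigma$ and all clauses $C$. We have
$$|\mathcal A|\le q^L2^{7L}\le q^{2L},\qquad \dim U\le(h+3)L\quad(U\in\mathcal A).\tag{3}$$
Expectations over seeds are uniform throughout.

**Lemma 1.** *For every local distribution on $\mathcal A$ and every $a$,*
$$\mathbb E_\beta\Pr\big[\Delta(\xi_a)\ne0,\ \Delta|_{H(\beta)}=0\big]\le 2^L(h/q)^{(1-2/r)L}.$$

**Proof.** For $0\le t\le L$, let $\mathcal E_t(\beta,\sigma)$ be the event that $\Delta(\xi_a)\ne0$ and
$$\Delta(\varphi_j)\ne0\iff\sigma_j=1\qquad(j=1,\dots,t).$$
It depends only on the first $t$ entries of $\beta$ and $\sigma$. By (1) and (2), the form $\ell^t_{p_t}$ equals $\varphi_t$ if $\sigma_t=1$, and equals $\ell^{t-1}_{p_{t-1}}$ otherwise. By induction,
$$\mathcal E_t\ \text{ implies }\ \Delta(\ell^t_{p_t})\ne0.\tag{4}$$

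We first bound the probability of a fixed pattern. Always $\Pr[\mathcal E_t]\le\Pr[\mathcal E_{t-1}]$. Suppose that $\sigma_t=0$, and fix $\beta_1,\dots,\beta_{t-1}$. The subspace
$$Z=\operatorname{span}\{\xi_a,\varphi_1,\dots,\varphi_{t-1}\}+B_t$$
is covered and does not depend on $\beta_t$. It contains $\varphi_t$ for every value of $\beta_t$.

The form $\ell^{t-1}_{p_{t-1}}$ is one of the $h$ forms that define $B_t$. So if $\Delta\in Z^*$ satisfies $\mathcal E_{t-1}$, then (4) shows that $\Delta(\varphi_t)$ is a nonzero polynomial in $\beta_t$ of degree less than $h$. It has fewer than $h$ roots, and hence
$$\mathbb E_{\beta_t}\Pr[\mathcal E_t]\le(h/q)\Pr[\mathcal E_{t-1}].$$
If $\sigma$ has $s$ ones, it follows that
$$\mathbb E_\beta\Pr[\mathcal E_L(\beta,\sigma)]\le(h/q)^{L-s}.\tag{5}$$

Next fix $\beta$. The event "$\mathcal E_{t-1}$ and $\Delta|_{H(\beta)}=0$" splits into two events, according to whether $\Delta(\varphi_t)$ vanishes. This split takes place in one covered subspace. Applying it repeatedly gives
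$$\Pr\big[\Delta(\xi_a)\ne0,\ \Delta|_{H(\beta)}=0\big]=\sum_\sigma\Pr\big[\mathcal E_L(\beta,\sigma),\ \Delta|_{H(\beta)}=0\big].\tag{6}$$

If $\sigma_t=1$ and $i_t=0$ for some $t$, then $\varphi_t$ is an output form, so the corresponding term of (6) is zero. In every other pattern, a step with $\sigma_t=1$ has $p_{t-1}\ge h$, and therefore
$$p_t+1\le 3p_{t-1}/h\le2^{-r}(p_{t-1}+1).$$
A step with $\sigma_t=0$ has $p_t+1=2(p_{t-1}+1)$. Since $p_0+1\le2^L$, such a pattern with $s$ ones satisfies
$$1\le p_L+1\le2^{2L-rs}.$$
Thus $s\le2L/r$. Summing (5) over at most $2^L$ patterns proves the lemma. ∎

**Lemma 2.** *If $\Phi$ is unsatisfiable, then every local distribution on $\mathcal A$ that satisfies $\Phi$ obeys*
$$\mathbb E_\beta\,c(H(\beta))\le q^{-(1-4/r)L}.$$

**Proof.** Fix $\beta$, and let $\alpha\in H(\beta)^*$ have positive probability. Give each variable its most likely value conditional on $\alpha$. This is well defined because $H(\beta)+\operatorname{span}\{\xi_a\}$ is covered.

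The resulting assignment violates some clause. The variables of this clause and $H(\beta)$ lie in one covered subspace, and conditional on $\alpha$ the clause holds with probability one. Hence one of its variables, say $\xi_a$, differs from its most likely value with conditional probability at least $1/3$. Every value of $\xi_a$ then has conditional probability at most $2/3$. Two independent conditional samples therefore differ at $\xi_a$ with probability at least $1/3$.

Multiplying by $\mu_{H(\beta)}(\alpha)^2$ and summing over $\alpha$, we obtain
$$c(H(\beta))\le3\sum_{a=0}^{N-1}\Pr\big[\Delta(\xi_a)\ne0,\ \Delta|_{H(\beta)}=0\big].$$
By Lemma 1 and $3N\le2^{2L}$,
$$\mathbb E_\beta\,c(H(\beta))\le2^{3L-(r^2-r-2)(1-2/r)L}\le2^{-(r^2-3r-3)L}\le q^{-(1-4/r)L}.\qquad∎$$

## 3. NP-hardness of approximation

The description of a local distribution on $\mathcal A$ is much larger than the gap in Lemma 2. To reach the optimal exponent, we repeat the hash many times, while letting each subspace contain the auxiliary forms of only one repetition.

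**Theorem 3.** *Fix $\delta\in(0,1)$. Given $\Phi$, one can compute in deterministic polynomial time a power of two $K\ge N$, an integer $d$ with $K^2\le d\le K^{2+\delta}$, and a rational, possibly empty, polytope*
$$P=\{x\in\mathbb R^d:x\ge0,\ Ex=g\}$$
*with the following properties.*

*(a) Every $x\in P$ lies in $[0,1]^d$ and satisfies $e^Tx=K+1$. Its first $K^2$ coordinates form $K$ probability vectors of length $K$.*

*(b) If $\Phi$ is satisfiable, there is an $x\in P$ for which these $K$ vectors are standard basis vectors. In particular, $\|x\|^2\ge K$.*

*(c) If $\Phi$ is unsatisfiable, then $\|x\|^2\le K^\delta$ for all $x\in P$.*

**Proof.** Choose an integer $r\ge5/\delta$, and put $R=r(h+4)$ and $K=q^{RL}$. Let $\mathcal U$ consist of all subspaces
$$H(\beta^1)+\dots+H(\beta^{R-1})+U,\qquad \beta^i\in\mathbb F^L,\quad U\in\mathcal A.$$
The local distributions on $\mathcal U$ that satisfy $\Phi$ are described by nonnegativity and rational linear equations in the numbers $\mu_Y(\alpha)$, where $Y\in\mathcal U$ and $\alpha\in Y^*$. By (3), there are at most
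$$q^{(R+1)L}\,q^{(R+h+2)L}=K^2q^{(h+3)L}$$
such numbers.

For each of the $K$ tuples $\boldsymbol\beta=(\beta^1,\dots,\beta^R)$, the subspace $H(\beta^1)+\dots+H(\beta^R)$ is covered. Let $z_{\boldsymbol\beta}\in\mathbb R^K$ be the joint distribution of its $RL$ output forms. This vector is a linear function of $\mu$. Define $P$ as the set of all points
$$x=\big((z_{\boldsymbol\beta})_{\boldsymbol\beta},\ \mu/|\mathcal U|\big),$$
where $\mu$ is a local distribution on $\mathcal U$ satisfying $\Phi$. Then
$$K^2\le d\le K^2q^{(h+4)L}=K^{2+1/r}.$$
Since $q,h,R$ are constants and $L=\log_2N$, all equations can be written down in polynomial time by linear algebra over $\mathbb F$.

Property (a) is immediate. The point masses induced by a satisfying assignment give (b).

Now let $\Phi$ be unsatisfiable. Fix $0\le i<R$ and seeds $\beta^1,\dots,\beta^i$, and put $Z=H(\beta^1)+\dots+H(\beta^i)$. The subspace $Z+U$ is covered for every $U\in\mathcal A$. Given $\alpha\in Z^*$ of positive probability, condition $\mu_{Z+U}$ on $\alpha$ and restrict the result to $U$.

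This gives a local distribution on $\mathcal A$, because both $Z+U$ and $Z+U'$ contain $Z+(U\cap U')$. It still satisfies $\Phi$. Writing $c_\alpha$ for its collision probability, Lemma 2 yields
$$\mathbb E_\beta\,c(Z+H(\beta))=\sum_\alpha\mu_Z(\alpha)^2\,\mathbb E_\beta\,c_\alpha(H(\beta))\le q^{-(1-4/r)L}c(Z).$$
Applying this for $i=0,\dots,R-1$, we get
$$\sum_{\boldsymbol\beta}\|z_{\boldsymbol\beta}\|^2=K\,\mathbb E_{\boldsymbol\beta}\,c\big(H(\beta^1)+\dots+H(\beta^R)\big)\le K^{4/r}.$$
The other coordinates of $x$ are nonnegative and sum to one. Therefore $\|x\|^2\le K^{4/r}+1\le K^{5/r}\le K^\delta$. ∎

**Corollary 1.** *For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to approximate (NM), or the diameter of a polytope in $\mathbb R^d$, within $d^{1/4-\varepsilon}$. This holds for polytopes given by at most $3d+1$ inequalities.*

**Proof.** Include $e^Tx=K+1$ among the equations in Theorem 3. Then
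$$P_0=\operatorname{conv}(P\cup\{0\})=\{x\ge0:(K+1)Ex=(e^Tx)g,\ e^Tx\le K+1\}.$$
After removing dependent equations, this description needs at most $3d+1$ inequalities. If $\Phi$ is satisfiable, the maximum norm and the diameter of $P_0$ are at least $K^{1/2}$. Otherwise both are at most $2K^{\delta/2}$. Since $d\le K^{2+\delta}$, it suffices to take $\delta$ small and $N$ large. ∎

The following penalty construction transfers the gap to total least squares.

**Lemma 4.** *Let $X$ be a rational box or $\ell_1$-ball, and let $Y=\{x\in X:Ex=g\}$ with rational $E,g$. One can compute $A,b$ in polynomial time such that:*

*(a) $f(x)=1/(1+\|x\|^2)$ on $Y$;*

*(b) if $\theta\ge1$ and $1+\|x\|^2\le\theta$ on $Y$, then $f\ge1/(2\theta)$ on $X$.*

**Proof.** We use Hoffman's bound [14] and the standard size estimates for rational linear programs [17, Chapter 10]. For the $\ell_1$-ball, apply them to the description $-t\le x\le t$, $e^Tt\le k$. They give a computable integer $\omega$ of polynomial bit length such that, for all $x\in X$,
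$$\omega\|Ex-g\|\ge\begin{cases}\operatorname{dist}(x,Y),&Y\ne\emptyset,\\ \max_{x'\in X}\|x'\|,&Y=\emptyset.\end{cases}$$
Set
$$A=\begin{pmatrix}\omega E\\0\end{pmatrix},\qquad b=\begin{pmatrix}\omega g\\1\end{pmatrix}.$$
Then $\|Ax-b\|^2=1+\omega^2\|Ex-g\|^2$, which gives (a). Under the hypothesis of (b), in either case,
$$1+\|x\|^2\le2\theta+2\omega^2\|Ex-g\|^2\le2\theta\|Ax-b\|^2.\qquad∎$$

**Theorem 5.** *For every fixed $\varepsilon\in(0,1/3)$, it is NP-hard to approximate:*

*(i) (BTLS) on $[0,1]^n$ within $n^{1/2-\varepsilon}$;*

*(ii) (TLASSO) within $n^{1/2-\varepsilon}$, or within $k^{1-\varepsilon}$ when $k\ge1$ is part of the input;*

*(iii) (BTLS) with $l=-u$ within $n^{1/2-\varepsilon}$;*

*(iv) (BTLS) on $[-1,1]^n$ within $n^{1/3-\varepsilon}$.*

**Proof.** In each case we apply Lemma 4 to a system derived from Theorem 3.

For (i), take $X=[0,1]^d$, so that $Y=P$. For (ii), take the $\ell_1$-ball of radius $k=K+1$ and include the equation $e^Tx=k$. This equation forces $x\ge0$ on the ball, so again $Y=P$.

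For (iii), use variables $(x,y)\in[-1,1]^d\times[-1/d,1/d]^d$, with the equations $Ex=g$ and $y=(2x-e)/d$. The feasible $x$ are exactly the points of $P$, and $\|y\|^2\le1$.

In these three cases $n\le2K^{2+\delta}$. The minimum of $f$ is at most $1/K$ if $\Phi$ is satisfiable, and at least $1/(6K^\delta)$ otherwise.

For (iv), use variables $y\in[-1,1]^d$ and require $x=(y+e)/2$ to satisfy $Ex=g$. Let $F$ be the Sylvester–Hadamard matrix of order $K$, which has entries $\pm1$ and satisfies $F^TF=KI$. For each of the $K$ probability vectors $z$ in $x$, add $K$ copies of the vector $Fz$ as new variables. They lie in $[-1,1]$ automatically, and $n=d+K^3\le2K^3$.

The new variables have total squared norm $K^2\sum_z\|z\|^2$. If $\Phi$ is satisfiable, this reaches $K^3$. Otherwise one plus the squared norm of any feasible point is at most $1+d+K^{2+\delta}\le3K^{2+\delta}$.

In all four cases, the optimal values for satisfiable and unsatisfiable formulas are separated by a factor of at least $K^{1-\delta}/6$. Taking $\delta$ small and $N$ large completes the proof. ∎

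## 4. Approximation

We now show that the exponents in Corollary 1 and in Theorem 5(i)–(iii) are optimal, unless P = NP. Let $M,B\succeq0$ be matrices of order $d$, and let $G\in\mathbb R^{m\times d}$. Consider
$$\text{(QF)}\qquad\inf\Big\{\frac{w^TMw}{w^TBw}:Gw\ge0,\ w^TBw>0\Big\}$$
and its relaxation
$$\text{(RSDP)}\qquad\inf\{\operatorname{Tr}(MW):\operatorname{Tr}(BW)=1,\ GWG^T\ge0,\ W\succeq0\}.$$
The condition $GWG^T\ge0$ consists of all pairwise products of the constraints, as in the reformulation-linearization technique [1, 19].

**Theorem 6.** *Let $\Gamma=\sqrt{42\,d\ln(8m)}$. For every feasible $W$ of (RSDP), there is a feasible $w$ of (QF) with*
$$\frac{w^TMw}{w^TBw}\le\Gamma\operatorname{Tr}(MW).$$
*Consequently, $v(\mathrm{RSDP})\le v(\mathrm{QF})\le\Gamma\,v(\mathrm{RSDP})$.*

**Proof.** Put $S=W^{1/2}$, let $g_1^T,\dots,g_m^T$ be the rows of $GS$, and let
$$D=\{p:g_i^Tp\ge0\text{ for all }i\}.$$
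Since $g_i^Tg_j\ge0$, the dual cone of $D$, which is generated by the $g_i$, is contained in $D$. Moreau's decomposition writes any $\eta\in\mathbb R^d$ as $\eta=\eta^+-\eta^-$, with orthogonal parts in $D$ and in its dual cone, respectively. Hence
$$\eta^\pm\in D,\qquad\|\eta^\pm\|\le\|\eta\|,\qquad g_i^T\eta^+\ge\max\{g_i^T\eta,0\}.\tag{7}$$

Let $\hat B=SBS$, which has trace one. If $\operatorname{Tr}(MW)=0$, then $SMS=0$. By (7) the cone $D$ spans $\mathbb R^d$, so it contains a point $p$ with $p^T\hat Bp>0$, and $w=Sp$ suffices.

Otherwise put $\hat M=SMS/\operatorname{Tr}(MW)$ and $\rho=1/\Gamma$. Then $\operatorname{Tr}\hat M=1$, so $\hat M\preceq I$. It is enough to find $p\in D$ such that
$$p^T\hat Bp>0,\qquad p^T\hat Bp\ge\rho\,p^T\hat Mp,\tag{8}$$
and to take $w=Sp$.

If $g_i^T\hat Bg_i>\rho\,g_i^T\hat Mg_i$ for some $i$, take $p=g_i$. If $\lambda_{\max}(\hat B)\ge4\rho$, apply (7) to a corresponding unit eigenvector. One of its two parts has $p^T\hat Bp\ge\rho$ and $p^T\hat Mp\le1$. We may therefore assume that
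$$\lambda_{\max}(\hat B)<4\rho,\qquad g_i^T\hat Bg_i\le\rho\,s_i^2\quad\text{for all }i,\tag{9}$$
where $s_i=(g_i^T\hat Mg_i)^{1/2}$.

Let $\eta$ be a centered Gaussian vector with covariance $\hat M$, and put $\bar p=\sqrt{2\pi}\,\mathbb E\eta^+$. By (7),
$$g_i^T\bar p\ge s_i\quad\text{for all }i,\qquad\|\bar p\|\le\sqrt{2\pi}.\tag{10}$$
Write $\hat B=\sum_j\lambda_ju_ju_j^T$ with orthonormal $u_j$, and put $\tau=2\ln(8m)>4$. With independent uniform signs $\epsilon_j$, define
$$\zeta=(\tau\rho)^{-1/2}\sum_j\epsilon_j\sqrt{\lambda_j}\,u_j.$$
For every choice of signs,
$$\zeta^T\hat B\zeta=\frac{\sum_j\lambda_j^2}{\tau\rho}\ge\frac1{d\tau\rho}=21\rho.\tag{11}$$

By (9), the variance of $g_i^T\zeta$ is at most $s_i^2/\tau$. Hoeffding's inequality gives
$$\Pr\big[|g_i^T\zeta|>s_i\text{ for some }i\big]\le2m\exp(-\tau/2)=1/4.$$
Moreover,
$$\mathbb E\,\zeta^T\hat M\zeta=\frac{\operatorname{Tr}(\hat M\hat B)}{\tau\rho}\le\frac4\tau<1.$$
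Thus, with probability at least $1/2$, we have $|g_i^T\zeta|\le s_i$ for all $i$ and $\zeta^T\hat M\zeta\le4$.

In that event, (10) shows that both points $p=\bar p\pm\zeta$ lie in $D$ and satisfy $p^T\hat Mp\le(\sqrt{2\pi}+2)^2<21$. By (11) and the parallelogram identity, one of them has $p^T\hat Bp\ge21\rho$. This proves (8). ∎

**Theorem 7.** *The following ratios are achievable in deterministic polynomial time:*

*(i) $O(\sqrt{n\log(2n)})$ for (BTLS) and (TLASSO);*

*(ii) $k+1$ for (TLASSO);*

*(iii) $O((d\log m)^{1/4})$ for (NM) and for the diameter of $P$.*

**Proof.** (i) Substitute $x=y/z$, and let $M$ and $B$ represent $\|Ay-bz\|^2$ and $\|y\|^2+z^2$. For (BTLS), use the cone $lz\le y\le uz$, with $d=n+1$ and $m=2n$. For (TLASSO), use the cone
$$-t\le y\le t,\qquad e^Tt\le kz,$$
with $d=m=2n+1$. On both cones, a positive denominator forces $z>0$. Hence (QF) is equivalent to the original problem, and Theorem 6 applies.

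It remains to account for precision. Convex quadratic programming decides whether $\|Ax-b\|$ vanishes somewhere on the feasible set. If it does not, the optimal value is at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input length.

For some $T\le2^{\mathrm{poly}}$, the inequalities $Tz\pm w_i\ge0$ are valid on the cone. By Farkas' lemma, their products follow from $GWG^T\ge0$, so $W_{ii}\le T^2W_{zz}\le T^2$. A strictly feasible matrix of polynomial bit length is obtained by normalizing $w_0w_0^T+\kappa I$, where $w_0$ is interior to the cone and $\kappa>0$ is small. The ellipsoid method [13] therefore computes $v(\mathrm{RSDP})$ within a factor of two in polynomial time.

(ii) Minimize $\|Ay-bz\|^2$ over $\|y\|_1\le kz$ under each of the $2n+1$ normalizations $z=1$ and $y_i=\pm1$. These are convex quadratic programs. Return the best point $y/z$.

Let $x^*$ be optimal for (TLASSO), and put $\theta=\max\{1,\|x^*\|_\infty\}$. The point $(x^*,1)/\theta$ is feasible for one of the programs. Every feasible point of that program has $\|y\|^2+z^2\ge1$, so the returned value is at most $\|Ax^*-b\|^2/\theta^2$. The claim follows from
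$$1+\|x^*\|^2\le1+k\theta\le(k+1)\theta^2.$$

(iii) Parametrize the affine hull of $P$ and homogenize the constraints, including $z\ge0$. Let $M$ represent $z^2$, and let $B$ represent the homogenized squared norm. By Theorem 6 and scaling,
$$\max\{\operatorname{Tr}(BW):W_{zz}=1,\ GWG^T\ge0,\ W\succeq0\}$$
is within $O(\sqrt{d\log m})$ of $v(\mathrm{NM})^2$. It is computed as in (i). For the diameter, apply the same argument to $\|x-x'\|^2$ on $P\times P$. ∎

**Remark 1.** The basic relaxation of [2], which keeps only the products $(x_i-l_i)(u_i-x_i)\ge0$, can lose a factor $n/6$. To see this, let $m$ be even and $n=m+1$, and take $s\in\{\pm1\}^m$ with $e^Ts=0$. Apply Lemma 4 to $X=[0,1]^m\times[-m,m]$ and the equations
$$\sum_{i\le m}x_i=1,\qquad x_n=\sum_{i\le m}s_ix_i.$$
They imply $1+\|x\|^2\le3$, so $v(\mathrm{BTLS})\ge1/6$.

With a uniform sign $\epsilon$, put $x_i=(1+\epsilon s_i\sqrt{m-1})/m$ for $i\le m$, and $x_n=\epsilon\sqrt{m-1}$. This random vector satisfies both equations, and it satisfies the basic product constraints in expectation. Since $\mathbb E(1+\|x\|^2)=n$, the basic relaxation has value at most $1/n$.

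Thus adding all products improves the worst-case ratio by a polynomial factor. The enhanced relaxation of [21] lists only the products of an upper bound with a lower bound, together with second-order cone constraints. Theorem 6 also uses the products of two upper bounds and of two lower bounds.

## 5. Conclusion

Unless P = NP, the optimal approximation exponent is $1/2$ for (BTLS) and total LASSO, and $1/4$ for the maximum norm and the diameter of a polytope given by polynomially many inequalities. One semidefinite relaxation attains all of these exponents. A factor $n^{o(1)}$ remains between the upper and lower bounds for total least squares, and for the special box $[-1,1]^n$ we have not proved an upper bound matching Theorem 5(iv). It would also be of interest to know whether Lemma 2 has an analogue for signed local measures.

## REFERENCES

[1] K. Anstreicher, Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming, *J. Global Optim.*, 43 (2009), 471–484.

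[2] A. Beck and M. Teboulle, On minimizing quadratically constrained ratio of two quadratic functions, *J. Convex Anal.*, 17 (2010), 789–804.

[3] M. Bellare, S. Goldwasser, C. Lund and A. Russell, Efficient probabilistically checkable proofs and applications to approximation, in *Proc. 25th ACM STOC*, (1993), 294–304.

[4] M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Math. Program.*, 69 (1995), 429–441.

[5] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, in *Proc. 66th IEEE FOCS*, 2025.

[6] H. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, Computational complexity of norm-maximization, *Combinatorica*, 10 (1990), 203–225.

[7] A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.*, 28 (2002), 201–209.

[8] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, *Mathematika*, 48 (2001), 63–105.

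[9] I. Dinur, P. Harsha and G. Kindler, Polynomially low error PCPs with polyloglog $n$ queries via modular composition, in *Proc. 47th ACM STOC*, (2015), 267–276.

[10] I. Dinur and D. Steurer, Analytical approach to parallel repetition, in *Proc. 46th ACM STOC*, (2014), 624–633.

[11] U. Feige and J. Kilian, Making games short, in *Proc. 29th ACM STOC*, (1997), 506–516.

[12] G. Golub and C. Van Loan, An analysis of the total least squares problem, *SIAM J. Numer. Anal.*, 17 (1980), 883–893.

[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] A. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952), 263–265.

[15] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, *J. ACM*, 39 (1992), 859–868.

[16] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program.*, 86 (1999), 463–473.

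[17] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[18] L. Schulman, Coding for interactive communication, *IEEE Trans. Inform. Theory*, 42 (1996), 1745–1756.

[19] H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.*, 3 (1990), 411–430.

[20] K. Varadarajan, S. Venkatesh, Y. Ye and J. Zhang, Approximating the radii of point sets, *SIAM J. Comput.*, 36 (2007), 1764–1776.

[21] Z. Xu, Y. Xia and D. Han, On box-constrained total least squares problem, *Numer. Algebra Control Optim.*, 10 (2020), 439–449.

[22] H. Zhu, G. Leus and G. Giannakis, Sparsity-cognizant total least-squares for perturbed compressive sampling, *IEEE Trans. Signal Process.*, 59 (2011), 2002–2016.
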